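# Designing Networks with Bounded Pairwise Distance: Tight Bounds in the Number of Pairs under the Satisfiability Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of adding a cheapest set of links to a network so that each of $k$ given pairs ends up within distance $d$. Dodis and Khanna proved that this problem and directed Steiner forest are hard to approximate. Both admit $O(k^{1/2+\varepsilon})$-approximations (the former for fixed $d$). The best lower bound known to us from a worst-case assumption is $k^{1/4-o(1)}$.

We close this gap assuming the Satisfiability Hypothesis (SH), which rules out $2^{L^{1-\gamma}}$-time algorithms for 3SAT formulas of length $L$. Under SH, neither problem has a polynomial-time $k^{1/2-\varepsilon}$-approximation, already for $d=3$. This reduction produces polylogarithmically many pairs. Under randomized SH, the bound improves to $\sqrt k/(\log k)^\varepsilon$ and holds on $N$-vertex networks with $k\ge 2^{\log^{1-\varepsilon}N}$.

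For undirected networks we also study what is gained by allowing distance $\alpha d$. Let $2t-1\le\alpha<2t+1$ and let $d$ be a large constant. The ratio $O(k^{1/(t+1)+\varepsilon})$ is then achievable. Under SH, this exponent is optimal for $t\in\{1,2,3,5\}$, and for every $t$ if Erdős's girth conjecture holds.

## 1 Introduction

We study the network design problem of Dodis and Khanna [11], with the distance requirement placed on a list of pairs.

> **PROBLEM:** Pairwise Distance-$d$
>
> **INSTANCE:** An undirected graph $G=(V,E)$, nonnegative costs on the missing links $\bar E$, positive integer lengths on $E\cup\bar E$, and $k$ pairs of vertices.
>
> **GOAL:** Find a cheapest $E'\subseteq\bar E$ such that every listed pair is within distance $d$ in $(V,E\cup E')$.

An algorithm has *stretch* $\alpha$ if it brings the pairs within distance $\alpha d$. Its cost is still compared with the optimum for distance $d$. Three related problems are considered in [11]:

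- **Mincost Diameter-$d$:** all pairs, arbitrary costs, unit lengths.
- **Distance-$d$:** all pairs, unit costs, arbitrary lengths.
- **Directed Steiner forest** (called directed generalized Steiner network in [11]): find a cheapest subgraph of a digraph that connects $k$ given ordered pairs.

In the first two, $k$ denotes the number of pairs whose distance in $G$ exceeds $d$. We ask how the best approximation ratio depends on $k$.

**Related Work:** With unit costs and unit lengths, the ratio is logarithmic in $k$ for fixed $d$ [11]. Once costs may vary, Dodis and Khanna obtain $2^{\log^{1-\varepsilon}N}$-hardness for $d\ge3$, unless NP has quasi-polynomial algorithms. Their reduction starts from Symmetric Label Cover (Section 3).

For directed Steiner forest, Charikar et al. [6] achieved ratio $\tilde O(k^{2/3})$, and Chekuri et al. [7] achieved $O(k^{1/2+\varepsilon})$. Grigorescu, Kumar and Lin [13] obtained $\tilde O(k^{1/2+\varepsilon})$ with distance constraints and polynomially bounded lengths.

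Dinur and Manurangsi [10] proved $k^{1/4-o(1)}$-hardness under the Exponential Time Hypothesis. That hypothesis has since been refuted, while the weaker SH of Stearns and Hunt [18] still stands; see [17]. Manurangsi, Rubinstein and Schramm [16] ruled out ratio $o(\sqrt k)$, but under an average-case assumption that strengthens the planted clique conjecture.

**Our Results:** Under SH, the exponent $1/2$ is optimal for directed Steiner forest, for Mincost Diameter-$d$ with any fixed $d\ge3$, and for Distance-3. For Pairwise Distance-$d$ with large constant $d$, it remains optimal at every stretch below 3 and drops to $1/3$ at stretch 3. Figure 1 collects the bounds.

| Problem | Achievable ratio | Ruled out under SH |
|---|---|---|
| Symmetric Label Cover, $H$ vertices per side | $H$ (trivial) | $H^{1-\varepsilon}$ |
| Directed Steiner forest | $O(k^{1/2+\varepsilon})$ [7] | $k^{1/2-\varepsilon}$ |
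| Mincost Diameter-$d$ (fixed $d\ge3$), Distance-3 | $O(k^{1/2+\varepsilon})$ | $k^{1/2-\varepsilon}$ |
| Pairwise Distance-$d$, large fixed $d$, stretch in $[2t-1,2t+1)$, $t\in\{1,2,3,5\}$ | $O(k^{1/(t+1)+\varepsilon})$ | $k^{1/(t+1)-\varepsilon}$ |
| The same, other $t$ | $O(k^{1/(t+1)+\varepsilon})$ | $k^{1/(2t)-\varepsilon}$; $k^{1/(t+1)-\varepsilon}$ given the girth conjecture |

*Figure 1: Summary of Results*

In these reductions $k$ is polylogarithmic in the bound on the instance size. A second, randomized reduction reaches $k\ge2^{\log^{1-\varepsilon}N}$ for the first three rows, under randomized SH. We do not obtain a lower bound polynomial in $N$.

Our deterministic construction is essentially that of [10], which follows birthday repetition [1]: each vertex is labeled by an assignment to a random set of variables. The analysis is what is new. The earlier argument selects one label from each list. It therefore loses the square of the list size and cannot pass $k^{1/4}$. We keep the lists and show that any consistency graph of moderately large degree, however sparse otherwise, forces many labels to agree. The proof bounds how often a connected component can double in size as random vertices are added. Random vertex orders play a related role in Villányi's work on rigidity [19].

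## 2 Preliminaries

SH states that for no $\gamma>0$ can 3SAT formulas of length $L$ be decided in time $O(2^{L^{1-\gamma}})$. *Randomized SH* says the same of bounded-error randomized algorithms [17, 18]. We use three known results.

**Lemma 2.1 ([4, 9])** There are constants $c\in(0,1)$ and $\Delta$,  and a polynomial-time reduction, with the following properties. A 3CNF formula of length $L$ is mapped to a 3CNF formula $\varphi$ with $n\le L\,\mathrm{polylog}\,L$ variables and $m$ clauses. Each variable occurs in at least one and at most $\Delta$ clauses. If the input is satisfiable, so is $\varphi$ (the YES case). Otherwise every assignment violates at least $cm$ clauses (the NO case).

Throughout, $\varphi$ is such a formula, so $m\ge n/3$. We take $n$ to be large. Separating the two cases in time $2^{O(n^{1-\gamma})}$, for any $\gamma>0$, contradicts SH.

A *sunflower* is a list of sets whose pairwise intersections all equal one set, its *kernel*.

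**Lemma 2.2 ([12])** Any list of more than $(r+1)!\,s^{r+1}$ sets of size at most $r$ contains a sunflower with $s$ members.

Repeated sets are allowed. To reduce to the usual statement, pad each member to size $r+1$ with private elements.

A *junction tree* in a digraph is the union of an in-tree and an out-tree with a common root. Its *density* is its cost divided by the number of given pairs that it connects.

**Lemma 2.3 ([7])** For fixed $\varepsilon>0$, given a digraph with arc costs and $k$ pairs, one can find in polynomial time a junction tree whose density is $O(k^\varepsilon)$ times the minimum.

## 3 The Symmetric Label Cover Problem

**Definition 3.1 (Label Graph)** Let $\Gamma$ be a bipartite graph, whose vertices we call *places*. A *label graph* $\mathcal L$ over $\Gamma$ has a set of vertices, called *labels*, for each place. Each of its edges joins labels of adjacent places. A set $Z$ of labels *covers* an edge $uw$ of $\Gamma$ if it contains a label of $u$ and a label of $w$ that are adjacent in $\mathcal L$.

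Symmetric Label Cover [11] asks for a smallest $Z$ covering all edges when $\Gamma=K_{H,H}$. Covering each edge separately gives ratio $H$.

To handle stretch we need a weaker notion than covering. Fix $t\ge1$. We say that $Z$ *serves* an edge $f$ of $\Gamma$ if $\mathcal L$ contains a walk with both ends in $Z$ such that:

- the projection of the walk to $\Gamma$ traces a tree with at most $t$ edges, and
- $f$ lies in this tree and separates the places of the two ends.

Every covered edge is served.

### 3.1 A Deterministic Reduction

**Theorem 3.2** For every integer $t\ge1$ and every $\varepsilon>0$, there are $\gamma>0$ and a deterministic $2^{O(n^{1-\gamma})}$-time algorithm as follows. Its input is $\varphi$ and a bipartite graph $\Gamma$ of girth at least $2t+2$ on $h$ vertices, where $n^{1/7}/2\le h\le n^{1/7}$. Its output is a label graph over $\Gamma$ such that:

- in the YES case, some $h$ labels cover all edges;
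- in the NO case, every set $Z$ of labels serves at most $h^\varepsilon|Z|$ edges.

We first distribute the variables among the places. From a set $Z$ that serves too many edges, we then extract a well-structured graph of large minimum degree. In that graph we find many labels that nearly agree, and together they satisfy almost all clauses.

Our parameters are
$$\beta=\frac{c}{10\Delta},\qquad p=\frac1{\lceil h^{\gamma_0}\rceil},\qquad T=\Big\lceil\frac{1}{\beta p^{3t+3}}\Big\rceil,\qquad \delta=\Big\lceil\frac{24T^2\log_2h}{\beta p^{2t+3}}\Big\rceil,$$
and $D_0=(t+2)!\,(8\delta)^{t+2}$. Choose the constant $\gamma_0>0$ small enough that, for large $n$,
$$2D_0\le h^\varepsilon,\qquad T^2\le\beta h,\qquad 1/h\le p\le1/3,\qquad\delta\ge t(t+1).$$

#### 3.1.1 Distributing the Variables

Let $\mathcal D$ be the following distribution on sets $S$ of places. Draw $\tau$ uniformly from $[p,2p]$, and then include each place independently with probability $\tau$.

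**Definition 3.3 (Frame)** A *frame* is a multigraph $F$ with at most $h^2$ vertices and at most $h^2$ edges. Each vertex $a$ has a *kernel* $K_a$, and each edge $e$ has a *support* $Q_e$. These are sets of at most $t+1$ places, and $K_a\cup K_b\subseteq Q_e$ whenever $e$ joins $a$ and $b$.

For a set $S$ of places, $F[S]$ consists of the vertices with $K_a\subseteq S$ and the edges with $Q_e\subseteq S$. We say that $S$ *splits* $a$ and $b$ if both belong to $F[S]$ but lie in different components. Write
$$\sigma(a,b)=\Pr_{S\sim\mathcal D}[S\text{ splits }a\text{ and }b].$$

**Lemma 3.4** In time $2^{O(h^6)}$ one can find sets of places $S_1,\dots,S_n$, one per variable, such that:

1. Each place lies in at most $3pn$ of the sets.
2. For every frame and all its vertices $a,b$, at most $(\sigma(a,b)+1/h)n$ of the sets split $a$ and $b$.
3. Let $K_1,\dots,K_T$ be any pairwise disjoint sets of at most $t+1$ places each. For all but $2\beta m$ clauses, there is a $j$ with $K_j\subseteq S_i$ for every variable $i$ of the clause.

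**Proof.** Divide the variables into $h^5$ blocks of size at most $2n/h^5$. For each block, draw one set independently from $\mathcal D$ and give it to all variables of the block.

The expected fraction of sets in (1) is at most $2p$. In (2) it is $\sigma(a,b)$. For (3), fix a clause and the values of $\tau$ for its blocks. The $T$ events are then independent, and each has probability at least $p^{3t+3}$. So all of them fail with probability at most $e^{-1/\beta}\le\beta$.

Changing one block changes any of these fractions by at most $6\Delta/h^5$. By the bounded differences inequality, a given fraction exceeds its mean by $1/h$ with probability $e^{-\Omega(h^3)}$. There are only $2^{O(h^2\log h)}$ conditions, so a valid choice exists.

We try all $2^{h^6}$ choices and check every condition. Each $\sigma(a,b)$ is computed exactly by summing over the $2^h$ sets $S$. □

A place $q$ *sees* variable $i$ if $q\in S_i$. The labels of $q$ are the assignments to the variables it sees that satisfy every clause it sees entirely. Labels of adjacent places are joined in $\mathcal L$ when they agree on their common variables.

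Each place has at most $2^{3pn}$ labels, so the construction takes time $2^{O(n^{1-\gamma})}$ for some $\gamma>0$. In the YES case, the restrictions of one satisfying assignment cover all edges. It remains to treat the NO case.

#### 3.1.2 Extracting a Frame

**Lemma 3.5** Suppose that $Z$ serves more than $2D_0|Z|$ edges. Then there is a nonempty frame of minimum degree at least $\delta$, with a label $x_a$ at each vertex $a$, such that:

- **(A)** The place of $x_a$ lies in $K_a$. If $e$ joins $a$ and $b$ and $Q_e\subseteq S_i$, then $x_a$ and $x_b$ give variable $i$ the same value.
- **(B)** The sets $Q_e\setminus K_a$, over the edges $e$ at $a$, are pairwise disjoint.
- **(C)** Adjacent vertices have disjoint kernels.

**Proof.** Let $M\le h^2$ be the number of served edges. For each served edge $f$, fix a walk serving it and join the two ends by a new edge $e_f$. Let its support be the set of places visited by the walk. This gives a loopless multigraph on $Z$. If all those places see variable $i$, then all labels along the walk give it the same value.

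At each label, repeatedly set aside $8\delta$ incident edges whose supports form a sunflower. By Lemma 2.2, at most $D_0$ edges are left over at that label. Discard every edge left over at either end. At least $M/2$ edges remain.

Now replace each label by one copy for each of its sunflowers. The copy receives that sunflower's remaining edges and its kernel. There are at most $M/(4\delta)$ copies, and (A) and (B) hold.

Next we count the edges violating (C). Suppose $e_f$ joins $a$ and $b$, and $q\in K_a\cap K_b$. The place $q$ lies in the tree traced by the walk, and $f$ separates the places of $x_a$ and $x_b$ in that tree. So $f$ lies on the tree path from $q$ to one of these places, say that of $x_a$. This path has length at most $t$, so the girth condition determines it from its ends. Given $a$, there are thus at most $t+1$ choices for $q$ and then at most $t$ for $f$.

Hence at most $t(t+1)M/(4\delta)\le M/4$ edges violate (C). Delete them. At least $M/4$ edges remain on at most $M/(4\delta)$ vertices. Repeatedly deleting vertices of degree below $\delta$ therefore leaves a nonempty frame. □

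#### 3.1.3 Neighbors Are Rarely Split

Fix the frame $F$ of Lemma 3.5. Choose a vertex $v$ with probability proportional to its degree. Then choose two independent uniform edges $e,e'$ at $v$, and let $a,b$ be their other ends.

**Lemma 3.6** $\displaystyle\ \mathbb E\,\sigma(a,b)\le\frac{8\log_2h}{\delta\,p^{2t+3}}.$

**Proof.** Call a place $q\notin S$ *pivotal* for a vertex $z$ of $F[S]$ if adding $q$ to $S$ at least doubles the number of vertices in the component of $z$.

Let $g(S)$ be the base-2 logarithm of that number, with $g(S)=0$ when $z\notin F[S]$. Then $g$ is monotone and $0\le g\le2\log_2h$. For fixed $\tau$,
$$\frac{d}{d\tau}\mathbb E_\tau\,g(S)=\sum_q\mathbb E_\tau\big[g(S\cup\{q\})-g(S\setminus\{q\})\big].$$
The right side is at least the expected number of places pivotal for $z$. Averaging over $\tau\in[p,2p]$ gives
$$\mathbb E_{S\sim\mathcal D}\big[\#\{q: q\text{ is pivotal for }z\}\big]\le\frac{2\log_2h}{p}.\tag{1}$$

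Fix $e$ and $e'$, and put $U=Q_e\cup Q_{e'}$, so that $|U|\le2t+2$. Suppose $S$ splits $a$ and $b$. Add the places of $U\setminus S$ one at a time. At the end $a$ and $b$ are connected through $v$. The place whose addition first connects them is pivotal, at that moment, for the one with the smaller component.

Given $\tau$ and $S\setminus U$, each value of $S\cap U$ has probability at least $p^{|U|}$. We have just shown that if one such value splits $a$ and $b$, then some value makes a place of $U$ pivotal. Therefore
$$\sigma(a,b)\le p^{-(2t+2)}\Pr_{S\sim\mathcal D}[\text{some }q\in U\text{ is pivotal for }a\text{ or }b].\tag{2}$$

Now let $e,e'$ be random, and condition on $a$ and $S$. The edge $e$ is then uniform among the edges at $a$. A place $q$ that is pivotal for $a$ lies outside $K_a$. By (B), it belongs to $Q_e$ with probability at most $1/\delta$. If $q\notin Q_e$, then $q\notin K_v$, so $q\in Q_{e'}$ with probability at most $1/\delta$.

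Thus each place pivotal for $a$ lies in $U$ with probability at most $2/\delta$. The same holds for $b$. By (1), the probability in (2) is on average at most $2\cdot(2/\delta)\cdot(2\log_2h)/p$. □

#### 3.1.4 Decoding an Assignment

**Proof of Theorem 3.2.** Suppose that in the NO case some $Z$ serves more than $h^\varepsilon|Z|\ge2D_0|Z|$ edges. Take the frame of Lemma 3.5. Choose $v$ as above and $T$ independent uniform edges at $v$, with other ends $a_1,\dots,a_T$.

By Lemma 3.6, the expectation of $\sum_{j<j'}\sigma(a_j,a_{j'})$ is at most $\beta/3$. Two of the edges coincide with probability at most $T^2/\delta\le1/24$. So we can fix distinct edges for which the sum is at most $\beta$. By (B) and (C), the kernels $K_{a_1},\dots,K_{a_T}$ are pairwise disjoint.

Call variable $i$ *bad* if $S_i$ splits some pair $a_j,a_{j'}$. By Lemma 3.4(2), there are at most $(\beta+T^2/h)n\le2\beta n$ bad variables.

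If $i$ is not bad, all $a_j$ with $K_{a_j}\subseteq S_i$ lie in one component of $F[S_i]$. By (A), their labels give $i$ a common value. Assign $i$ that value if there is such an $a_j$. Set all other variables arbitrarily.

Consider a clause with no bad variable such that, for some $j$, we have $K_{a_j}\subseteq S_i$ for each of its variables $i$. The place of $x_{a_j}$ sees the whole clause, so $x_{a_j}$ satisfies it. Our assignment agrees with $x_{a_j}$ on this clause. By Lemma 3.4(3), the number of violated clauses is therefore at most
$$2\beta m+2\beta\Delta n\le8\beta\Delta m<cm.$$
This contradicts the NO case. □

### 3.2 A Randomized Reduction with Many Places

**Theorem 3.7** For every $\varepsilon\in(0,1)$ there are $\gamma>0$ and a randomized $2^{O(n^{1-\gamma})}$-time algorithm that maps $\varphi$ to a label graph over $K_{H,H}$, where $H\ge2^{n^{1-\varepsilon}}$. For some $D=o((\log H)^\varepsilon)$, the following holds with probability at least $0.9$:

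- in the YES case, some $2H$ labels cover all edges;
- in the NO case, every set $Z$ of at most $H^2$ labels covers at most $D|Z|$ edges.

Here each label receives its own random set of variables. Lemma 3.8 below is a variant of Manurangsi's biclique estimate [15]. Subsampling partial assignments was used by Chalermsook et al. [5]. The final step is a fingerprint argument in the style of Kleitman and Winston [14].

Put $\gamma=\varepsilon/20$ and $H=2^{\lfloor n^{1-7\gamma}\rfloor}$, and let $p=\Theta(n^{-\gamma})$ be a power of $1/2$. Let $\mu$ be the distribution on partial assignments that independently leaves each variable unset with probability $1-p$, and otherwise gives it a uniform bit. Set
$$\rho=(1-p/2)^n,\qquad c'=\frac{c}{9\Delta},\qquad\lambda=\frac{c'p^3n}{16}.$$

We view partial assignments as sets of literals. One is *valid* if it does not set all literals of any clause to false. A family of partial assignments is *thin* if its $\mu$-measure is at most $\rho e^{-\lambda}$. For an arbitrary set $R$ of literals:

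- $\mathrm{In}(R)$ consists of the valid partial assignments contained in $R$;
- $\mathrm{Out}(R)$ consists of the valid partial assignments that negate no literal of $R$.

**Lemma 3.8** In the NO case, for every $R$, at least one of $\mathrm{In}(R)$ and $\mathrm{Out}(R)$ is thin.

**Proof.** First ignore validity. Call a variable *single* if exactly one of its literals is in $R$. A single variable contributes the factor $(1-p/2)^2$ to the product of the two measures. Each of the $b$ other variables contributes $1-p\le(1-p/2)^2(1-p^3/8)$.

Extend the literals of the single variables to a full assignment. Among the clauses it violates, at least $cm/(3\Delta)\ge c'n$ have pairwise disjoint variable sets. At least $c'n-b$ of these contain only single variables. Conditioned on being contained in $R$, a sample from $\mu$ falsifies each such clause independently with probability at least $p^3/8$. Hence
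$$\mu(\mathrm{In}(R))\,\mu(\mathrm{Out}(R))\le\rho^2(1-p^3/8)^{c'n}\le(\rho e^{-\lambda})^2.\qquad\square$$

**Proof of Theorem 3.7.** Each place draws $\lceil\rho^{-1}\ln(20H)\rceil$ independent samples from $\mu$ and keeps the valid ones as its labels. Labels on opposite sides are joined if they are consistent. The total number of samples is $M=2^{O(pn)}$.

In the YES case, a sample agrees with a fixed satisfying assignment with probability $\rho$. So with probability at least $0.9$ every place has such a sample, and these labels cover all edges.

Now consider the NO case. Put
$$T=\lceil4n/\lambda\rceil=O(n^{3\gamma}),\qquad J=\lceil4\ln M/\lambda\rceil=O(n^{2\gamma}),\qquad D=64TJ.$$
Then $D=O(n^{5\gamma})=o((\log H)^\varepsilon)$. For large $n$, both $M\rho$ and $H^{2T}$ are at most $e^{\lambda/4}$. Two events hold with probability $1-o(1)$.

*First, no thin family $\mathrm{In}(R)$ contains $T$ samples.* The failure probability is at most
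$$4^n(M\rho e^{-\lambda})^T\le4^ne^{-3n}.$$
By Lemma 3.8, it follows that $\mathrm{Out}(R)$ is thin whenever $R$ is the union of $T$ valid samples.

Say that a set $P$ of samples *captures* a sample outside $P$ if the latter lies in a thin family $\mathrm{Out}(R)$, where $R$ is the union of some $T$ members of $P$.

*Second, no set $P$ with $1\le|P|\le H^2$ captures $J|P|$ samples.* The samples outside $P$ are independent of those in $P$. So the failure probability is at most
$$\sum_{s=1}^{H^2}M^s\big(Ms^T\rho e^{-\lambda}\big)^{Js}\le\sum_{s\ge1}M^se^{-\lambda Js/2}\le\sum_{s\ge1}M^{-s}=o(1).$$

Assume both events, and suppose that some $Z$ with $|Z|\le H^2$ covers more than $D|Z|$ edges. Then $\mathcal L$ has a subgraph of minimum degree at least $D$ on $\nu$ labels, where $1\le\nu\le H^2$. Put each of its labels in $P$ independently with probability $1/(8J)$.

Each label has at least $8T$ neighbors in $P$ in expectation. By Chernoff's bound, it has fewer than $T$ with probability at most $e^{-3}$. By the first event, a label outside $P$ with $T$ neighbors in $P$ is captured. So each label is uncaptured with probability at most $1/8+e^{-3}<1/4$.

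By Markov's inequality, some $P$ has size at most $\nu/(2J)$ and captures at least $\nu/2\ge J|P|$ labels. This contradicts the second event. □

## 4 Hardness of the Network Design Problems

All approximation algorithms in this section run in polynomial time.

**Theorem 4.1** Let $\varepsilon\in(0,1)$, and consider the following problems:

- **(a)** Symmetric Label Cover, with $k=H^2$.
- **(b)** Directed Steiner forest, even on acyclic graphs of depth three.
- **(c)** Mincost Diameter-$d$, for any fixed $d\ge3$.
- **(d)** Distance-3, even with lengths in $\{1,2\}$.

Under SH, none of them has a $k^{1/2-\varepsilon}$-approximation. Under randomized SH, none has a $\sqrt k/(\log k)^\varepsilon$-approximation, even on instances of size $N$ with $k\ge2^{\log^{1-\varepsilon}N}$.

**Proof.** Take a label graph over $K_{H,H}$, with sides $U$ and $W$. Under SH we use Theorem 3.2 with $t=1$ and put $D=(2H)^\varepsilon$. Under randomized SH we use Theorem 3.7. If some edge cannot be covered at all, we answer NO.

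For each problem we build an instance with $k=H^2$ whose size is polynomial in that of the label graph. Its optimum will be at most $2H$ in the YES case and at least $H^2/D$ in the NO case. The gap $H/(2D)$ exceeds the stated ratio, so an approximation algorithm would separate the cases in time $2^{O(n^{1-\gamma})}$. In the randomized case $\log N\le n$, which gives the bound on $k$. The constructions adapt those of [11].

**(a)** This is immediate from the two theorems.

**(b)** Direct the edges of $\mathcal L$ from $U$-labels to $W$-labels, at cost zero. Add unit-cost arcs from each $u\in U$ to its labels, and from the labels of each $w\in W$ to $w$. The pairs are $U\times W$. A pair is connected exactly when the purchased labels cover it.

**(c)** The graph $G$ contains $\mathcal L$, the places, and three new vertices $r,r_U,r_W$. Join $r$ to $r_U$, $r_W$ and every label. Join $r_U$ to all of $U$, and $r_W$ to all of $W$. Attach a path $w=w^0,w^1,\dots,w^{d-3}$ to each $w\in W$, and for each $i$ make $\{w^i:w\in W\}$ a clique.

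A missing link from a place to one of its own labels costs 1. Every other missing link costs $H^2$, so we may assume that none is bought.

Every vertex is within distance $d-1$ of $r$. This satisfies all pairs involving $r$ or a neighbor of $r$. Two vertices of $U$ are at distance 2, and two vertices of the attached paths are within distance $d-2$. Finally, $u\in U$ is within distance $i+4$ of $w^i$. Only the pairs $(u,w^{d-3})$ remain.

Assign levels as follows:

| Vertices | Level |
|---|---|
| $U$ | $0$ |
| $r_U$ and the $U$-labels | $1$ |
| $r$ and the $W$-labels | $2$ |
| $r_W$ | $3$ |
| $w^i$ | $3+i$ |

Each existing edge and each unit-cost link changes the level by at most one. A path of length at most $d$ from $u$ to $w^{d-3}$ must therefore rise at every step. Traced backwards, it passes through $w$, a purchased label of $w$, and an adjacent purchased label of $u$. So all $H^2$ pairs are unsatisfied in $G$, and each becomes satisfied exactly when it is covered.

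**(d)** The graph $G$ contains $\mathcal L$, the places, and a vertex $r$. The edges of $\mathcal L$ have length 1, and $r$ is joined to every label by an edge of length 1. Both $U\cup\{r\}$ and $W\cup\{r\}$ are cliques with edges of length 2. A missing link from a place to one of its own labels has length 1. All other missing links have length 2. The unsatisfied pairs are exactly $U\times W$.

Let $Z$ be the set of labels whose length-1 links are bought. Consider a path of length at most 3 from $u$ to $w$. Either it shows that $Z$ covers $uw$, or it uses a bought link of length 2 that joins $u$ or a label of $u$ to $w$ or a label of $w$. Such a link determines the pair $(u,w)$.

So in the NO case, a feasible solution with $|Z|\le H^2$ and $s$ links of length 2 satisfies $H^2\le D|Z|+s$. Its cost $|Z|+s$ is at least $H^2/D$. □

We now turn to stretch. Call $\theta>0$ *$t$-admissible* if for all large $h$ there is an $h$-vertex bipartite graph of girth at least $2t+2$ with $\Omega(h^{1+\theta})$ edges.

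The standard deletion argument shows that $1/(2t-1)$ is $t$-admissible. The value $1/t$ is $t$-admissible for $t=1,2,3,5$, by complete bipartite graphs, projective planes and Benson's graphs [3]. Erdős's girth conjecture asserts this for every $t$. Large girth was used in a related way for spanners in [8].

**Theorem 4.2** Assume SH. Let $\theta$ be $t$-admissible, let $1\le\alpha<2t+1$, and fix $d\ge3$ with $\alpha d<(2t+1)(d-2)+2$. For every $\varepsilon>0$, no algorithm for Pairwise Distance-$d$ has stretch $\alpha$ and ratio $k^{\theta/(1+\theta)-\varepsilon}$. This holds even with unit lengths.

**Proof.** Let $h=\lfloor n^{1/7}\rfloor$. In time $2^{O(h^2)}$, find an $h$-vertex bipartite graph $\Gamma$ of girth at least $2t+2$ with the largest number of edges. This number is $k=\Omega(h^{1+\theta})$. Apply Theorem 3.2 with $\varepsilon/2$.

The network consists of the places together with $\mathcal L$, where each edge of $\mathcal L$ is replaced by a path of length $d-2$. A missing link from a place to one of its own labels costs 1. Every other missing link costs $k$. The pairs are the edges of $\Gamma$. In the YES case the optimum is at most $h$.

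In the NO case, consider a solution of stretch $\alpha$ and cost below $k$. It buys only unit-cost links, corresponding to a set $Z$ of labels. We show that $Z$ serves each edge $f=uw$ of $\Gamma$.

Take a simple path of length at most $\alpha d$ from $u$ to $w$. If it traverses $j$ subdivided edges, its length is at least $j(d-2)+2$, so $j\le2t$. Since $\Gamma$ is bipartite, $j$ is odd, and so $j\le2t-1$.

By the girth condition, the projected walk in $\Gamma$ traces a tree, and this tree contains $f$. The walk uses $f$ an odd number of times and each other tree edge an even number of times. So the tree has at most $t$ edges.

Cut the path wherever it visits a place. Each piece gives a walk in $\mathcal L$ with both ends in $Z$. One of these walks projects onto $f$ an odd number of times, and that walk serves $f$.

Hence every solution of stretch $\alpha$ costs at least $k/h^{\varepsilon/2}$. The gap is at least $k/h^{1+\varepsilon/2}$. Since $h=O(k^{1/(1+\theta)})$, this exceeds $k^{\theta/(1+\theta)-\varepsilon}$ for large $n$. □

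## 5 Approximating Pairwise Distance-$d$ with Stretch

**Theorem 5.1** Fix an integer $t\ge1$ and $\varepsilon>0$. Pairwise Distance-$d$ has a polynomial-time algorithm with ratio $O(k^{1/(t+1)+\varepsilon})$ and stretch $\alpha$ in each of the following cases:

- $d$ is fixed and $\alpha=2t-1$;
- the lengths are polynomially bounded and $\alpha>2t-1$ is fixed.

With $t=1$ and the unsatisfied pairs as the list, this also gives the third row of Figure 1. The proof combines junction trees [7] with ball growing in the style of Awerbuch and Peleg [2].

Fix an optimal solution, of cost OPT. For each pair $(u_i,w_i)$, fix a path $P_i$ of length at most $d$ in it. For a set $A$ of pairs, let $G_A=\bigcup_{i\in A}P_i$, and let $\mathrm{cost}(A)$ be the cost of the purchased links in $G_A$.

**Lemma 5.2** There are a nonempty set $A$ of pairs and a vertex $r$ such that
$$\frac{\mathrm{cost}(A)}{|A|}\le k^{1/(t+1)}\,\frac{\mathrm{OPT}}k,$$
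and $\mathrm{dist}(u_i,r)+\mathrm{dist}(r,w_i)\le(2t-1)d$ in $G_A$ for all $i\in A$.

**Proof.** Let $A^*$ be a nonempty set minimizing $\eta=\mathrm{cost}(A^*)/|A^*|$. Then $\eta\le\mathrm{OPT}/k$. Put $R=k^{1/(t+1)}$.

Suppose first that every vertex lies on at most $R$ paths of $A^*$. Then $\sum_{i\in A^*}\mathrm{cost}(\{i\})\le R\eta|A^*|$. So some single pair $i$ works, with $r=u_i$.

Otherwise some vertex $r$ lies on the paths of a set $A_0\subseteq A^*$ with $|A_0|>R$. Let $A_{j+1}$ consist of the pairs in $A^*$ whose paths meet $G_{A_j}$. Since $|A_t|\le R^{t+1}$, some $j\le t-1$ has $|A_{j+1}|\le R|A_j|$.

The graphs $G_{A_j}$ and $G_{A^*\setminus A_{j+1}}$ are disjoint. The minimality of $\eta$ therefore gives
$$\mathrm{cost}(A_j)\le\mathrm{cost}(A^*)-\mathrm{cost}(A^*\setminus A_{j+1})\le\eta|A_{j+1}|\le R\eta|A_j|.$$

By induction on $j$, each path of $A_j$ contains a vertex within distance $jd$ of $r$ in $G_{A_j}$. The distances from its two ends to $r$ thus sum to at most $(2j+1)d\le(2t-1)d$. Take $A=A_j$. □

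**Proof of Theorem 5.1.** We may assume that $d$ is polynomially bounded. In both cases there is a set $\Lambda$ of $O(1)$ pairs of nonnegative integers $(a,b)$ with two properties:

- each member has $a+b\le\alpha d$;
- each pair of nonnegative integers with sum at most $(2t-1)d$ is coordinatewise at most some member.

For fixed $d$, take all pairs with sum $(2t-1)d$. Otherwise round each coordinate up to a multiple of $(\alpha-2t+1)d/2$ and take integer parts.

For each $(a,b)\in\Lambda$ and each vertex $r$, we build a layered digraph like the $d$-extension of [11]. Its out-part has vertices $(v,j)$ for $0\le j\le b$, with free arcs $(v,j)\to(v,j+1)$. Each link $vv'$ of length $l$, taken in both orientations, gives arcs $(v,j)\to(v',j+l)$. These arcs have the cost of the link, or cost zero if the link is in $E$.

The in-part is the reverse of the same construction with bound $a$. Identify the two copies of $(r,0)$. Pair $i$ runs from $(u_i,a)$ in the in-part to $(w_i,b)$ in the out-part. Any path connecting it projects to a walk of length at most $\alpha d$.

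Take $A$ and $r$ from Lemma 5.2. One member of $\Lambda$ accommodates at least $|A|/|\Lambda|$ of its pairs. A shortest-path tree of $G_A$ rooted at $r$ lifts to a junction tree connecting these pairs, at cost at most $2\,\mathrm{cost}(A)$.

We apply Lemma 2.3 to all the layered digraphs and keep the best result. This gives links that bring some pairs within distance $\alpha d$, at cost $O(k^{1/(t+1)+\varepsilon})\,\mathrm{OPT}/k$ per pair. Buy these links, remove those pairs, and repeat. The total cost is at most
$$\sum_{s=1}^kO\big(s^{1/(t+1)+\varepsilon-1}\big)\,\mathrm{OPT}=O\big(k^{1/(t+1)+\varepsilon}\big)\,\mathrm{OPT},$$
where we have taken $\varepsilon<1/2$ without loss of generality. □
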